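# What to Clip in a Mini-Batch: the Optimal Risk of Gradient Methods in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient clipping speeds up SGD by suppressing individual noisy samples, but a practical optimizer only sees gradients that have been summed over a mini-batch. We determine exactly what can be done with such sums. The setting is least squares for an $N\times N$ weight matrix, with rank-one Gaussian features, batch size proportional to $N$, and any label noise of finite Fisher information. As $N\to\infty$, we find the smallest risk attainable by any optimizer, with no limit on its memory or computation. This risk is given by a scalar ODE, and it is approached by applying an explicit function to the singular values of the whitened gradient. On isotropic data this beats tuned SGD if and only if the noise is not Gaussian, whereas clipping the norm of the batch gradient never does. Batches that are small relative to the width retain the full benefit of per-sample processing, and large ones retain none of it.

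## 1 Introduction

Clipping limits the influence of a noisy sample on training. Marshall et al. (2024) made this precise for high-dimensional least squares at batch size one. In their theory clipping multiplies the drift of SGD by a factor $\mu$ and its variance by a factor $\nu$. It helps exactly when $\mu^2/\nu>1$, which never happens under Gaussian noise.

This mechanism needs the gradient norm to identify the noisy sample. In practice, clipping, Adam and Muon (Jordan et al., 2024) all act after many gradients have been added together. How much of the benefit survives the summation, and what should one apply to the sum in order to get it?

We answer both questions for a matrix parameter whose per-sample gradients have rank one, as those of a dense layer do. With the model in place (Sec. 2), we prove the following.

- Under spectral clipping, orthogonalization, or another bounded map of the singular values, the risk on isotropic data follows an ODE with two reduction factors. The noise need not have any moments (Sec. 3).
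- A scalar ODE gives the best risk of **all** optimizers that see only mini-batch gradients, for isotropic and anisotropic data. A spectral method attains it to any desired accuracy. This is our main result (Sec. 4).
- The optimal learning speed exceeds that of linear updates for every non-Gaussian noise. The gain is governed by the ratio of batch size to width (Sec. 5.1).
- On isotropic data, no method that stays in the span of its gradients beats SGD. This includes norm clipping. If the noise has infinite variance, such methods learn nothing from $O(N^2)$ samples (Sec. 5.2).

**Related work:** The bilinear model is that of Paquette et al. (2026), who derive risk curves for Muon with momentum and without label noise. They find that orthogonalization does not help on isotropic data, and they observe that at small batch size it acts sample by sample. Jiang et al. (2026) prove that spectral clipping beats norm clipping against noise spikes of very low rank. Yukhimchuk et al. (2026) observe that outliers inflate a few singular values, and they prove worst-case rates for spectral clipping. These works analyze particular algorithms.

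At batch size one, the best nonlinearity is classically a score function (Polyak and Tsypkin, 1980; Kinouchi and Caticha, 1992). General lower bounds for stochastic gradient oracles hold up to constants (Agarwal et al., 2012). Celentano et al. (2020) obtain exact constants for a structured class of full-batch methods with a bounded number of steps. We know of no earlier exact optimum for mini-batch gradients with non-Gaussian noise.

Our lower bound localizes the van Trees inequality (Gill and Levit, 1995). The overlap computation in Lemma 1 is in the style of Ledoit and Péché (2011), and our optimal map is a relative of the conjugate variable of Voiculescu (1998). The main new step is Theorem 3, which shows that no other function of the gradient carries more information.

## 2 Problem setup

We fit $\Theta\in\mathbb R^{N\times N}$, which has $d=N^2$ entries, using the loss $(\tilde u^\top\Theta\tilde x-y)^2/2$. Each sample is used once.

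**Assumption 1.** The features $\tilde u\sim N(0,\Sigma_1)$ and $\tilde x\sim N(0,\Sigma_2)$, the noise $\epsilon$ and the target $\Theta^*$ are independent, and $y=\tilde u^\top\Theta^*\tilde x-\epsilon$. The target has i.i.d. $N(0,1/d)$ entries. The eigenvalues of $\Sigma_1,\Sigma_2$ lie in a fixed compact subset of $(0,\infty)$. The empirical law of the products $v_{ab}=\lambda_a(\Sigma_1)\lambda_b(\Sigma_2)$ converges to a law $\pi$.

**Assumption 2.** The noise has a fixed, even, absolutely continuous density $f$. Its score $s=-f'/f$ satisfies $I(\epsilon):=\mathbb E\,s(\epsilon)^2<\infty$. Its variance $\sigma^2$ may be infinite.

Gaussian mixtures, Laplace, Student-t and Cauchy noise all qualify. Symmetry costs nothing, since changing the signs of both $\tilde u$ and $\epsilon$ leaves the gradient unchanged.

**Assumption 3.** The batch size $B$ satisfies $B/N\to\beta\in(0,\infty)$.

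We work in the eigenbases of $\Sigma_1,\Sigma_2$ with the whitened parameter $W=\Sigma_1^{1/2}\Theta\Sigma_2^{1/2}$. The features become standard Gaussian vectors $u,x$, and $W^*$ has independent $N(0,v_{ab}/d)$ entries. Write $\Delta=W-W^*$, and let $\|\cdot\|$ be the Frobenius norm. The risk and the batch gradient are

$$
\mathcal R(W)=\|\Delta\|^2,\qquad G=\frac1N\sum_{i=1}^B\ell_i\,u_ix_i^\top,\qquad \ell_i=u_i^\top\Delta x_i+\epsilon_i .\tag{1}
$$

The data are *isotropic* if $\Sigma_1=\Sigma_2=\mathrm{Id}$. Time $t$ corresponds to $\lfloor td/B\rfloor$ batches, or $t$ samples per parameter.

**Definition 1 (Optimizer).** An optimizer repeatedly chooses a query point and receives the gradient (1) of a fresh batch at that point. Its queries and its output are arbitrary measurable functions of the past gradients and of an independent random seed. It may know $\Sigma_1$, $\Sigma_2$ and $f$. We require only that the largest norm of its queries be bounded in probability as $N\to\infty$.

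## 3 Spectrally clipped SGD

A *spectral map* is a bounded odd function $\varphi$ that is continuous away from $0$. We write $\varphi(G)$ for the matrix obtained by applying $\varphi$ to the singular values of $G$. Spectral clipping is $\varphi(\lambda)=\min(\lambda,c)$ for $\lambda\ge0$. Muon without momentum is $\varphi=\operatorname{sgn}$.

**Definition 2 (Spectral score).** Let $\ell$ be a symmetric random variable with finite Fisher information. Let $\rho_\ell$ be the probability measure whose Cauchy transform $g(\zeta)=\int(\zeta-\lambda)^{-1}\rho_\ell(d\lambda)$ solves

$$
\zeta g(\zeta)-1=\beta\,\mathbb E\frac{\ell}{\omega-\ell},\qquad \omega=\frac1{g(\zeta)},\qquad \operatorname{Im}\zeta>0.\tag{2}
$$

The *spectral score* is the odd function $\varphi_\ell\in L^2(\rho_\ell)$ with

$$
\int\frac{\varphi_\ell(\lambda)}{\zeta-\lambda}\,\rho_\ell(d\lambda)=\beta\,\mathbb E\frac1{(\omega-\ell)^2}.\tag{3}
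$$

The reduction factors of a spectral map $\varphi$, and the *spectral information* of $\ell$, are

$$
\mu_\varphi(\ell)=\frac1\beta\int\varphi\varphi_\ell\,d\rho_\ell,\qquad
\nu_\varphi(\ell)=\frac1\beta\int\varphi^2d\rho_\ell,\qquad
J_\beta(\ell)=\frac1\beta\int\varphi_\ell^2\,d\rho_\ell .\tag{4}
$$

Equation (2) is the Marchenko–Pastur equation. For any law of $\ell$ it has exactly one solution with $\operatorname{Im}g<0$, and this solution is the transform of a probability measure (Silverstein and Bai, 1995). Lemma 1 shows that $\rho_\ell$ is the limiting symmetrized law of the singular values of $G$, and that $\varphi_\ell$ exists. One computes $\varphi_\ell$ from (3) by Stieltjes inversion. Cauchy–Schwarz and density give $J_\beta=\sup_\varphi\mu_\varphi^2/\nu_\varphi$.

An optimizer can alter the law of its residuals by querying away from its iterate. Let $\mathcal Z$ be the family of random variables

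$$
\xi=a_0Z_0+\sum_{j\ge1}a_jZ_jZ_j',\qquad a_1\ge a_2\ge\dots\ge0,\qquad \sum_{j\geq0} a_j^2<\infty,\tag{5}
$$

where, here and below, the $Z$'s are independent standard Gaussians. A *dither of type $\xi$* is the matrix $D=O\operatorname{diag}\big((a_j^2+a_0^2/N)^{1/2}\big)_{1\le j\le N}O'$, with $O,O'$ independent Haar orthogonal matrices. The case $\xi=0$ means no dither. Spectral SGD is the iteration

$$
W_{k+1}=W_k-\frac\eta N\,\varphi(G_{k+1}),\qquad W_0=0,\tag{6}
$$

where $G_{k+1}$ is evaluated at $W_k$ plus a fresh dither.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and the data are isotropic. Let $(\eta,\varphi,\xi)$ be piecewise constant in time, with finitely many pieces. Consider*

$$
\dot R_t=-2\eta\,\mu_\varphi(\ell_t)R_t+\eta^2\nu_\varphi(\ell_t),\qquad \ell_t=\epsilon+\sqrt{R_t}\,Z+\xi,\qquad R_0=1.\tag{7}
$$

*The right side is continuous in $R_t$. If the solution on $[0,T]$ is unique, as it is when the right side does not vanish along it, then $\max_{k\le Td/B}|\mathcal R(W_k)-R_{kB/d}|\to0$ in probability.*

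The best learning rate in (7) gives $\dot R=-R^2\mu_\varphi^2/\nu_\varphi$. So $\mu^2/\nu$ again measures speed, and it is largest at the spectral score. Unlike Marshall et al., we do not divide $\nu$ by $\mathbb E\ell^2$, which may be infinite.

**Example 1 (Gaussian residuals).** If $\ell\sim N(0,V)$, Stein's lemma shows that $\varphi_\ell(\lambda)=\lambda/V$ solves (3). The best map is linear.

**Example 2 (Cauchy residuals).** For standard Cauchy $\ell$ we have $\mathbb E(\omega-\ell)^{-1}=1/w$, where $w=\omega+i$. Equation (2) becomes $w-\beta/w=\zeta+i(1+\beta)$. Let $w(\lambda)$ be the root of larger modulus at $\zeta=\lambda$. Inverting (3) gives

$$
\varphi_\ell(\lambda)=\frac{2(1+\beta)\lambda}{\beta+|w(\lambda)|^2}.
$$

At $\beta=0$ this is the Cauchy score. For large $\beta$ the update is approximately proportional to $G(\beta^2\mathrm{Id}+G^\top G)^{-1}$, which sends the largest singular values towards zero.

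## 4 The optimal risk curve

Define

$$
\mathcal J_\beta(r)=\sup_{\xi\in\mathcal Z}J_\beta(\epsilon+\sqrt r\,Z+\xi),\qquad m(\gamma)=\int\frac{v}{1+\gamma v}\,\pi(dv).\tag{8}
$$

The function $\mathcal J_\beta$ is nonincreasing by definition. It is positive and bounded by Theorem 4 below. Set

$$
R_t^*=m(\gamma_t),\qquad \dot\gamma_t=\mathcal J_\beta(m(\gamma_t)),\qquad\gamma_0=0,\tag{9}
$$

where the ODE means $t=\int_0^{\gamma_t}d\gamma/\mathcal J_\beta(m(\gamma))$. Let $\Omega_\gamma$ be the operator that multiplies entry $(a,b)$ of a matrix by $v_{ab}/(1+\gamma v_{ab})$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and fix $t,\delta>0$. The following statements hold with probability tending to one.*

*(a) For any optimizer, the output at time $t$ has risk at least $R_t^*-\delta$.*

*(b) An optimizer of the following form has risk at most $R_t^*+\delta$ at time $t$. It runs in finitely many stages. In stage $l$ it takes gradients at dithered copies of a fixed point $W_l$, and then sets*

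$$
W_{l+1}=W_l-\frac1N\,\Omega_{\gamma^{(l+1)}}\sum_{G\text{ in stage }l}\varphi_l(G).\tag{10}
$$

*The spectral maps $\varphi_l$, the numbers $\gamma^{(l)}$ and the dither types do not depend on $N$.*

*(c) For isotropic data, (9) reads $\dot R^*=-(R^*)^2\mathcal J_\beta(R^*)$, and the memoryless iteration (6) with a suitable schedule has risk at most $R^*_t+\delta$ at time $t$.*

In words, the best optimizer whitens the gradient, applies the spectral score, and preconditions linearly. The covariance enters only through $m$. The noise and the batch size enter only through $\mathcal J_\beta$. Storing all past gradients gains nothing.

**Remark:** The supremum in (8) is present because an optimizer may query wherever it likes. The choice $\xi=0$ is optimal for Gaussian noise and in both limits $\beta\to0,\infty$, as the proof of Theorem 4 shows. We do not know whether it is always optimal.

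**The information in one gradient:** Put $S=\frac1N\sum_is(\epsilon_i)u_ix_i^\top$. The score of the batch $(u_i,x_i,\ell_i)_{i\le B}$ with respect to $\Delta$ is $NS$. The score of $G$ alone is therefore $N\bar S$, where $\bar S=\mathbb E[S\mid G]$. The Fisher information in $G$, per sample and per parameter, is $J^{(N)}(\Delta)=\mathbb E\|\bar S\|^2/B$.

**Theorem 3.** *Suppose that Assumptions 2 and 3 hold. Let $\Delta_N$ be deterministic and bounded, suppose that $u^\top\Delta_Nx$ converges in law to $\xi$, and put $\ell=\epsilon+\xi$. For every spectral map $\varphi$,*

$$
\frac1N\,\mathbb E\|\bar S-\varphi(G)\|^2\longrightarrow\int(\varphi_\ell-\varphi)^2d\rho_\ell .
$$

*In particular, $J^{(N)}(\Delta_N)\to J_\beta(\ell)$.*

This does not follow from symmetry. The law of $G$ is not rotation invariant when $\Delta\ne0$. Even at $\Delta=0$, information could be carried by the microscopic positions of the singular values. The proof, in Appendix B, uses flows on the samples that leave $G$ exactly fixed while mixing directions with nearby singular values. Theorems 1 and 2 are proved in Appendix C.

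## 5 When does spectral clipping outperform SGD?

### 5.1 The role of the noise and the batch size

Linear updates have speed $1/(\sigma^2+r)$ at risk $r$. At batch size one, a nonlinearity $h$ applied to the residual has speed $(\mathbb Eh'(\ell))^2/\mathbb Eh(\ell)^2$. The supremum of this ratio over $h$ is $I(\epsilon+\sqrt rZ)$. The optimal mini-batch speed interpolates between these two values.

**Theorem 4.** *Under Assumption 2, for all $r,\beta>0$,*

$$
\frac1{\sigma^2+r}\le J_\beta(\epsilon+\sqrt rZ)\le\mathcal J_\beta(r)\le I(\epsilon+\sqrt rZ).\tag{11}
$$

*If the noise is Gaussian, all four terms are equal. Otherwise the first inequality is strict. Moreover, $\mathcal J_\beta(r)$ tends to the right end of (11) as $\beta\to0$, and to the left end as $\beta\to\infty$.*

Thus a batch of $\beta N$ samples, with $\beta$ small, can be summed at almost no loss relative to the best per-sample nonlinearity.

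### 5.2 Norm clipping

A *span method* is an optimizer whose queries and output lie in the linear span of the gradients it has received. Examples are SGD with norm clipping or normalization of the batch gradient, with any momentum, averaging or adaptive scalar step size.

**Theorem 5.** *Suppose that Assumptions 1–3 hold and the data are isotropic. Let*

$$
\dot R_t^{\rm sgd}=-\frac{(R_t^{\rm sgd})^2}{\sigma^2+R_t^{\rm sgd}},\qquad R_0^{\rm sgd}=1.\tag{12}
$$

*Every span method has risk at least $R_t^{\rm sgd}-o_{\mathbb P}(1)$ at time $t$. If $\sigma<\infty$, plain SGD with a suitable learning rate schedule attains this curve.*

Together with Theorems 2 and 4, this gives three cases.

- With Gaussian noise, tuned SGD is optimal among all optimizers.
- With any other noise, spectral SGD is strictly better than every span method at every $t>0$.
- With infinite variance, span methods remain at risk $1$, while $R_t^*\le1/(1+t\mathcal J_\beta(1))$.

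Theorems 4 and 5 are proved in Appendix D.

## 6 Conclusion

Summing over a batch makes the gradient norm useless for filtering samples. The singular values remain useful as long as the batch size is comparable to the width. In our model they are all that an optimizer can use, and the best function of them is the spectral score (3).

Our results are asymptotic. They cover square matrices, Gaussian features and noise of finite Fisher information, which excludes noiseless labels and noise with atoms. The optimal method also uses the covariances and the noise law. Estimating the spectral score from observed gradients, and testing it on the layers of real networks, are natural next steps.

## References

- A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright (2012). Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory* 58.
- K. Ball, E. Carlen, E. Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115.
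- M. Celentano, A. Montanari, Y. Wu (2020). The estimation error of general first order methods. *COLT*.
- R. Gill, B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- X. Jiang, A. Semenov, S. Stich (2026). Enhancing LLM training via spectral clipping. arXiv:2603.14315.
- K. Jordan et al. (2024). Muon: an optimizer for hidden layers in neural networks. Blog post.
- O. Kinouchi, N. Caticha (1992). Optimal generalization in perceptrons. *J. Phys. A* 25.
- O. Ledoit, S. Péché (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Relat. Fields* 151.
- N. Marshall, K. L. Xiao, A. Agarwala, E. Paquette (2024). To clip or not to clip: the dynamics of SGD with gradient clipping in high-dimensions. arXiv:2406.11733.
- P. Mattila (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.
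- E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, C. Paquette (2026). Phases of Muon: when Muon eclipses SignSGD. arXiv:2605.09552.
- G. Pisier (1975). Martingales with values in uniformly convex spaces. *Israel J. Math.* 20.
- B. Polyak, Ya. Tsypkin (1980). Optimal pseudogradient adaptation algorithms. *Autom. Remote Control* 41.
- J. Silverstein, Z. Bai (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54.
- D. Voiculescu (1998). The analogues of entropy and of Fisher's information measure in free probability theory, V. *Invent. Math.* 132.
- A. Yukhimchuk, M. Kolar, M. Takáč, S. Choudhury (2026). Gradient clipping beyond vector norms: a spectral approach for matrix-valued parameters. arXiv:2605.11838.

## A The spectrum and the drift

**Notation.** The constant $C$ does not depend on $N$. We write $\|\cdot\|_{\rm op}$ for the operator norm, $\|\cdot\|_4$ for the Schatten 4-norm, and $\lambda_j(\cdot)$ for singular values, with $\lambda_j=\lambda_j(G)$. Put $z_i=u_i^\top\Delta x_i$. Let $U,X$ have rows $u_i,x_i$. All moments of $\|U\|_{\rm op}/\sqrt N$ and $\|X\|_{\rm op}/\sqrt N$ are bounded.

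For odd $\psi\in L^2(f)$ put $Y^\psi=\frac1N\sum_i\psi(\epsilon_i)u_ix_i^\top$, so that $S=Y^s$. For deterministic matrices $P,Q$,

$$
\mathbb E\|PY^\psi Q\|^2=\frac B{N^2}\,\mathbb E\psi(\epsilon)^2\,\|P\|^2\|Q\|^2 .\tag{13}
$$

Call a bounded deterministic sequence $\Delta_N$ *convergent* if $z_1$ converges in law to some $\xi$. We then write $\ell=\epsilon+\xi$ and $\rho=\rho_\ell$. The characteristic function of $z_1$ is $\prod_j(1+\theta^2\lambda_j(\Delta)^2)^{-1/2}$. Hence, if $\|\Delta_N\|$ and each $\lambda_j(\Delta_N)$ converge, the sequence is convergent and its limit is (5) with

$$
a_j=\lim\lambda_j(\Delta_N),\qquad a_0^2=\lim\|\Delta_N\|^2-\sum_{j\ge1}a_j^2.\tag{14}
$$

Every bounded sequence has such a subsequence. So any $o(\cdot)$ estimate proved for convergent sequences is uniform over bounded $\Delta$.

**Lemma 1.** *Let $\Delta_N$ be convergent. Then $\rho_N=\frac1{2N}\sum_j(\delta_{\lambda_j}+\delta_{-\lambda_j})$ converges weakly to $\rho$ in probability, and*

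$$
\lim_{\Lambda\to\infty}\limsup_N\mathbb E\,\rho_N\big(0<|\lambda|\le1/\Lambda\ \text{ or }\ |\lambda|\ge\Lambda\big)=0.\tag{15}
$$

*For odd $\psi\in L^2(f)$ there is a unique odd $\varphi^\psi\in L^2(\rho)$ with*

$$
\int\frac{\varphi^\psi\,d\rho}{\zeta-\lambda}=\beta\,\mathbb E\frac{\psi(\epsilon)}{\omega-\ell},\qquad\text{and it satisfies}\qquad\int(\varphi^\psi)^2d\rho\le\beta\,\mathbb E\psi(\epsilon)^2.\tag{16}
$$

*It is bounded if $\psi$ is bounded, and $\varphi^s=\varphi_\ell$. For every spectral map $\varphi$, in $L^1$,*

$$
\tfrac1N\|\varphi(G)\|^2\to\int\varphi^2d\rho,\qquad\tfrac1N\langle\varphi(G),Y^\psi\rangle\to\int\varphi\varphi^\psi d\rho .
$$

*Proof.* Let $H=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$, whose spectral law is $\rho_N$. Put $\mathsf R=(\zeta-H)^{-1}$, $g_N=\operatorname{Tr}\mathsf R/2N$ and $\omega_N=1/g_N$. Then $\operatorname{Im}\omega_N\ge\operatorname{Im}\zeta$.

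The samples with $|\ell_i|\le\Lambda$ contribute a matrix of operator norm $O_{\mathbb P}(\Lambda)$ to $G$. The others contribute rank at most their number. So $\rho_N$ is tight in probability, and $\omega_N=O_{\mathbb P}(1)$.

Write $H=\sum_i\ell_iV_iTV_i^\top$, with $V_i=N^{-1/2}\operatorname{diag}(u_i,x_i)\in\mathbb R^{2N\times2}$ and $T=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Let $\mathsf R_i$ be the resolvent without sample $i$, and let $Q_i=V_i^\top\mathsf R_iV_i$. The matrix $\mathsf R_i$ is independent of $V_i$ and differs from $\mathsf R$ by rank at most two. The two diagonal blocks of $\mathsf R$ have equal trace. The Hanson–Wright inequality and a union bound therefore give $\max_i\|Q_i-g_N\mathrm{Id}\|\to0$ in probability.

By the resolvent identity,

$$
V_i^\top\mathsf RV_i=(Q_i^{-1}-\ell_iT)^{-1},\qquad \ell_iTV_i^\top\mathsf RV_i=Q_i^{-1}(Q_i^{-1}-\ell_iT)^{-1}-\mathrm{Id}.
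$$

We have $\|(\omega_N-\ell_iT)^{-1}\|_{\rm op}\le1/\operatorname{Im}\zeta$ whatever the value of $\ell_i$. So we may replace $Q_i^{-1}$ by $\omega_N$ in both formulas, with an error that is $o_{\mathbb P}(1)$ uniformly in $i$. For $c_i=\ell_i$ or $c_i=\psi(\epsilon_i)$, this gives

$$
\begin{aligned}
\frac1{2N}\sum_ic_i\operatorname{Tr}(TV_i^\top\mathsf RV_i)
&=\frac1{2N}\sum_i\Big(\frac{c_i}{\omega_N-\ell_i}-\frac{c_i}{\omega_N+\ell_i}\Big)+o_{\mathbb P}(1)\\
&=\beta\,\mathbb E\frac c{w-\ell}\Big|_{w=\omega_N}+o_{\mathbb P}(1).
\end{aligned}
$$

The last step uses the symmetry of $(c,\ell)$ and the law of large numbers, which is locally uniform in $w$.

For $c=\ell$, the left side is $\zeta g_N-1$. Uniqueness in (2) gives $g_N\to g$. Letting $\zeta\to0$ along the imaginary axis in (2) shows that $\rho(\{0\})$ is either $0$ or $1-\beta$. Since $\rho_N(\{0\})\ge(1-B/N)_+$, (15) follows.

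For $c=\psi(\epsilon)$, the left side is the Cauchy transform of the signed measure $\varrho_N=\frac1{2N}\sum_jY_{jj}(\delta_{\lambda_j}-\delta_{-\lambda_j})$. Here $Y_{jj}$ are the diagonal entries of $Y^\psi$ in the singular bases of $G$. Cauchy–Schwarz gives

$$
\Big|\int h\,d\varrho_N\Big|\le\|h\|_{L^2(\rho_N)}\,\|Y^\psi\|/\sqrt N .\tag{17}
$$

Let $\mathcal H$ be the span of the functions $(\zeta-\lambda)^{-1}$, $\zeta\notin\mathbb R$, which is dense in $C_0(\mathbb R)$. By (13) and (17), the limit of $\int h\,d\varrho_N$ is a functional on $\mathcal H$ whose $L^2(\rho)$ norm is at most $(\beta\mathbb E\psi^2)^{1/2}$. Riesz representation gives (16). If $\psi$ is bounded, then $|Y_{jj}|\le\|Y^\psi\|_{\rm op}\le C$ with probability tending to one, so $|\varphi^\psi|\le C$. Integration by parts in $\epsilon$ gives $\varphi^s=\varphi_\ell$.

Finally, by (15), any spectral map $\varphi$ can be approximated by a real odd $h\in\mathcal H$ so that both $\int(\varphi-h)^2d\rho$ and $\limsup_N\mathbb E\int(\varphi-h)^2d\rho_N$ are arbitrarily small. With (17), this proves the last two limits in probability. Both sequences are bounded in $L^2$, so they also converge in $L^1$. ∎

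Taking $\Delta=0$ and $\ell$ itself as the noise shows that Definition 2 is well posed.

**Lemma 2.** *Let $\Delta_N$ be convergent, let $\varphi$ be a spectral map, and put $\Phi=\varphi(G)$. There is a pair $(\tilde\Phi,\tilde S)$ whose joint law is invariant under left multiplication by orthogonal matrices, with*

$$
\|\tilde\Phi\|_{\rm op}\le\|\varphi\|_\infty,\qquad\mathbb E\|\Phi-\tilde\Phi\|^2=o(N),\qquad\mathbb E\|S-\tilde S\|^2=O(1).
$$

*Consequently,*

$$
\sup_{\|A\|\le1}\mathbb E\langle A,\Phi\rangle^2=o(N),\qquad\sum_{a,b}\Big|\mathbb E\Phi_{ab}^2-\frac{\mathbb E\|\Phi\|^2}d\Big|=o(N).\tag{18}
$$

*Proof.* Obtain $u_i'$ from $u_i$ by resampling its component along $\Delta x_i$. Then $u_i'$ is standard Gaussian and independent of $(x_i,z_i,\epsilon_i)$. Define $\tilde G$ and $\tilde S$ using $u_i'$ and the original $x_i,\ell_i,\epsilon_i$, and put $\tilde\Phi=\varphi(\tilde G)$. The invariance is immediate. The bound on $S-\tilde S$ follows from $\mathbb E\|u_i-u_i'\|^2\le2$.

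The matrix $G-\tilde G$ is the sum of one of norm at most $\Lambda\|U-U'\|\|X\|_{\rm op}/N=O_{\mathbb P}(\Lambda)$ and one of rank at most $\#\{i:|\ell_i|>\Lambda\}$. Apply the resolvent identity to each part in turn, and let $N\to\infty$ and then $\Lambda\to\infty$. This gives $\mathbb E\|\mathsf R-\tilde{\mathsf R}\|^2=o(N)$. So $\tilde G$ also has limiting spectrum $\rho$, and it satisfies (15) because its rank is at most $B$. Approximating $\varphi$ by $h\in\mathcal H$, as above, gives the bound on $\Phi-\tilde\Phi$.

Invariance gives $\mathbb E\langle A,\tilde\Phi\rangle^2\le\|\varphi\|_\infty^2\|A\|^2/N$, which proves the first part of (18). It also shows that the array $\mathbb E\Phi_{ab}^2$ is within $o(N)$, in $\ell^1$, of its average over $a$. Resampling $x_i$ instead gives the same statement for the average over $b$. Averaging is an $\ell^1$ contraction, so the second part follows. ∎

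**Lemma 3.** *Fix a spectral map $\varphi$ and a dither type $\xi$. Let $b(\Delta)=\mathbb E\varphi(G)$, where $G$ is evaluated at $\Delta+D$. Then $\|b(\Delta)\|_4\le C\|\Delta\|_4$ for every $\Delta$. If $\|\Delta_N\|_4=O(N^{-1/4})$ and $\|\Delta_N\|^2\to r$, then, with $\ell=\epsilon+\sqrt rZ+\xi$,*

$$
\|b(\Delta_N)-\beta\mu_\varphi(\ell)\Delta_N\|\to0,\qquad\tfrac1N\mathbb E\|\varphi(G)\|^2\to\beta\nu_\varphi(\ell).
$$

*Proof.* Differentiating the conditional density of the residuals shows that the derivative of $b$ in direction $E$ is $N\,\mathbb E[\Phi\langle S,E\rangle]$. Also, $b(\Delta O)=b(\Delta)O$ for orthogonal $O$. So for $A=e_ae_c^\top-e_ce_a^\top$ we have $b(\Delta)A=N\,\mathbb E[\Phi\langle S,\Delta A\rangle]$. Multiplying on the right by $A^\top$ and summing over $a<c$ gives the exact formula

$$
b(\Delta)=\frac N{N-1}\,\mathbb E\big[\Phi S^\top\Delta-\Phi\Delta^\top S\big].\tag{19}
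$$

By (13), $\|\mathbb E\Phi S^\top\|_{\rm op}\le C$ and $\|\mathbb E\Phi\Delta^\top S\|_{\rm op}\le C\|\Delta\|/\sqrt N$. Since $\|\Delta\|\le N^{1/4}\|\Delta\|_4$, the first claim follows.

For the second claim, note that $\|\Delta_N\|_{\rm op}\to0$ and that $\langle\Delta_N,D\rangle\to0$ in probability. By Weyl's inequality and (14), the law of the residual given $D$ converges in probability to that of $\ell$. We may therefore apply Lemmas 1 and 2 conditionally on $D$. This gives the limit of $\mathbb E\|\Phi\|^2/N$.

Now let $A$ be deterministic with $\|A\|_4=O(N^{-1/4})$. By (19),

$$
\langle A,b(\Delta)\rangle=\frac N{N-1}\,\mathbb E\langle\Phi,\;A\Delta^\top S-AS^\top\Delta\rangle .
$$

By (13), the second argument has mean square norm $O(1/N)$. So replacing $\Phi$ by $\tilde\Phi$ costs $o(1)$. By Hölder's inequality, then replacing $S$ by $\tilde S$ costs at most $C\|A\|_4\|\Delta\|_4\,\mathbb E\|S-\tilde S\|=o(1)$. Left invariance gives

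$$
\mathbb E\langle\tilde\Phi,A\Delta^\top\tilde S\rangle=\frac{\langle A,\Delta\rangle}N\,\mathbb E\langle\tilde\Phi,\tilde S\rangle,\qquad
\mathbb E\langle\tilde\Phi,A\tilde S^\top\Delta\rangle=\frac1N\,\mathbb E\operatorname{Tr}(\tilde\Phi^\top\tilde SA^\top\Delta)=o(1).
$$

By Lemmas 1 and 2, $\mathbb E\langle\tilde\Phi,\tilde S\rangle/N\to\beta\mu_\varphi(\ell)$. Hence $\langle A,b(\Delta)-\beta\mu_\varphi(\ell)\Delta\rangle\to0$. The first claim allows the choice $A=b(\Delta)-\beta\mu_\varphi(\ell)\Delta$. ∎

## B Proof of Theorem 3

It suffices to prove that, for odd $\psi\in C_c^\infty$, $Y=Y^\psi$ and $\bar Y=\mathbb E[Y\mid G]$,

$$
\limsup_N\frac1N\,\mathbb E\|\bar Y\|^2\le\int(\varphi^\psi)^2d\rho .\tag{20}
$$

Indeed, letting $\psi\to s$ in $L^2(f)$ and using (13) and (16) extends (20) to $\bar S$. Since $\mathbb E\langle\bar S,\varphi(G)\rangle=\mathbb E\langle S,\varphi(G)\rangle$, Lemma 1 gives $\liminf\mathbb E\|\bar S\|^2/N\ge\int(2\varphi\varphi_\ell-\varphi^2)d\rho$ for every spectral map $\varphi$. So $\mathbb E\|\bar S\|^2/N\to\int\varphi_\ell^2d\rho$, and expanding the square proves the theorem.

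### B.1 Flows that fix the gradient

Use the coordinates $(u_i,x_i,\ell_i)_{i\le B}$. Their density is

$$
p\propto\prod_ie^{-(\|u_i\|^2+\|x_i\|^2)/2}f(\ell_i-z_i).
$$

For a fixed $K\in\mathbb R^{N\times N}$, let $\mathcal D_K$ be the polynomial vector field

$$
\dot u_i=GK^\top u_i,\qquad\dot x_i=-G^\top Kx_i,\qquad\dot\ell_i=0 .
$$

It fixes the gradient, since $\dot G=GK^\top G-GK^\top G=0$. It is also divergence free: the $u$ coordinates contribute $(B+N)\langle G,K\rangle$, and the $x$ coordinates contribute the negative of this.

For smooth compactly supported $\chi$, integration by parts gives $\mathbb E[\chi(G)(\mathcal D_KY+Y\mathcal D_K\log p)]=0$. All terms are integrable because $G$ is bounded on the support of $\chi$. Therefore

$$
\mathbb E[\mathcal D_KY\mid G]=-\mathbb E[Y\,\mathcal D_K\log p\mid G].\tag{21}
$$

This identity is linear in $K$, so it remains true when $K$ is a measurable function of $G$.

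Choose a measurable singular value decomposition of $G$, and express all vectors and matrices in its bases, so that $G=\operatorname{diag}(\lambda_j)$. For $j\ne n$ take $K=e_ne_j^\top-e_je_n^\top$. Then $\dot u_i=Au_i$ and $\dot x_i=Ax_i$, where

$$
A=A^{nj}=\lambda_je_je_n^\top-\lambda_ne_ne_j^\top .
$$

Put $\Gamma=\frac1N\sum_i(u_iu_i^\top+x_ix_i^\top)$ and $L_i=\Delta x_iu_i^\top+\Delta^\top u_ix_i^\top$. Then $\dot z_i=\langle A,L_i\rangle$, and

$$
\begin{aligned}
-\mathcal D_K\log p&=N(\lambda_j-\lambda_n)\Gamma_{nj}-N\langle A,\Delta S^\top+\Delta^\top S\rangle,\\
\mathcal D_KY&=AY+YA^\top-\frac1N\sum_i\psi'(\epsilon_i)\langle A,L_i\rangle u_ix_i^\top .
\end{aligned}
$$

Writing $Y_j$ for the $j$-th row of $Y$, row $j$ of (21) reads

$$
\begin{aligned}
\lambda_j\bar Y_n-\lambda_n\bar Y_{jj}e_n^\top=\mathbb E\Big[&N(\lambda_j-\lambda_n)\Gamma_{nj}Y_j-\lambda_jY_{jn}e_j^\top\\
&-N\langle A,\Delta S^\top+\Delta^\top S\rangle Y_j+\frac1N\sum_i\psi'(\epsilon_i)\langle A,L_i\rangle u_{ij}x_i^\top\ \Big|\ G\Big].
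\end{aligned}\tag{22}
$$

### B.2 Averaging over nearby singular values

Fix $\Lambda>1$ and $0<\delta<1/(2\Lambda)$. Let $\kappa(y)=(\delta/(|y|+h)-1)_+$, with $h>0$ chosen so that $\int\kappa=1$. Such an $h$ exists because $1/|y|$ is not integrable at $0$. The kernel is supported in $[-\delta,\delta]$ and satisfies $|y|\kappa(y)\le\delta$.

For each $n$ with $\lambda_n\in[1/\Lambda,\Lambda]$, multiply (22) by $\kappa(\lambda_n-\lambda_j)/N$ and sum over $j\ne n$. Regard the results as the rows of a matrix. We bound the four terms on the right, writing $C_\delta$ for constants that may depend on $\delta$ and $\Lambda$. On the indices involved, $\sum_{n,j}\langle A^{nj},M\rangle^2\le C_\delta\|M\|^2$ for every matrix $M$.

1. The first term has norm at most $\delta\|\Gamma\|\|Y\|_{\rm op}$. Its expectation is at most $C\delta\sqrt N$.
2. The second has norm at most $C_\delta\|Y\|/N$. The same bound covers adding the missing index $j=n$ on the left.
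3. The third has norm at most $C_\delta(\|\Delta S^\top\|+\|\Delta^\top S\|)\|Y\|_{\rm op}$. Its expectation is at most $C_\delta$ by (13).
4. The fourth equals $\Xi X/N$, where column $i$ of $\Xi$ has norm at most $C_\delta\|L_i\|\|u_i\|/N$. Since $\|L_i\|\le\|\Delta x_i\|\|u_i\|+\|\Delta^\top u_i\|\|x_i\|$, we get $\mathbb E\|\Xi\|^2\le C_\delta N$. The expected norm of this term is therefore at most $C_\delta$.

The left side has rows $P_N(\lambda_n)\bar Y_n-\lambda_nQ_N(\lambda_n)e_n^\top$, where

$$
P_N(\lambda)=\frac1N\sum_j\kappa(\lambda-\lambda_j)\lambda_j,\qquad Q_N(\lambda)=\frac1N\sum_j\kappa(\lambda-\lambda_j)\bar Y_{jj}.
$$

By Lemma 1, equicontinuity and conditional Jensen, these converge in $L^1$, uniformly on $[1/\Lambda,\Lambda]$, to

$$
P(\lambda)=2\int\kappa(\lambda-y)\,y\,\rho(dy),\qquad Q(\lambda)=2\int\kappa(\lambda-y)\,\varphi^\psi(y)\,\rho(dy).
$$

Let $\mathcal G$ be the open set $\{\lambda\in(1/\Lambda,\Lambda):P(\lambda)>\sqrt\delta\}$. Let $q=\lambda Q/\max(P,\sqrt\delta)$, which is continuous. Dividing by $P$ gives

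$$
\limsup_N\ \mathbb E\Big(\frac1N\sum_{n:\lambda_n\in\mathcal G}\|\bar Y_n-q(\lambda_n)e_n^\top\|^2\Big)^{1/2}\le C\sqrt\delta .\tag{23}
$$

We now use the differentiation theorem for measures (Mattila, 1995, Ch. 2). For $\rho$-almost every $\lambda$, we have $\liminf_{y\downarrow0}\rho([\lambda-y,\lambda+y])/y>0$, and the $\rho$-averages of $\varphi^\psi$ over these intervals tend to $\varphi^\psi(\lambda)$. The kernel $\kappa$ is a mixture of uniform densities on centered intervals of radius at most $\delta$. Hence, as $\delta\to0$,

$$
\rho\big((1/\Lambda,\Lambda)\setminus\mathcal G\big)\to0,\qquad q\to\varphi^\psi\quad\rho\text{-a.e. on }[1/\Lambda,\Lambda].
$$

Also $|q|\le2\|\varphi^\psi\|_\infty$ on this interval. So the limit superior of $\frac1N\sum_{\lambda_n\in\mathcal G}q(\lambda_n)^2$, as $N\to\infty$ and then $\delta\to0$, is at most $\int(\varphi^\psi)^2d\rho$.

It remains to treat the rows outside $\mathcal G$. Almost surely $G$ has rank $\min(B,N)$, and its range is the span of the $u_i$. So $\bar Y_n=0$ whenever $\lambda_n=0$. Each other row has norm at most $\|\bar Y\|_{\rm op}$. By (15) and the preceding paragraph, the expected fraction of such rows vanishes as $N\to\infty$, then $\delta\to0$, then $\Lambda\to\infty$. All moments of $\|\bar Y\|_{\rm op}$ are bounded, so (23) now yields (20). ∎

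## C Proofs of Theorems 1 and 2

### C.1 The lower bound, Theorem 2(a)

By stopping the optimizer, we may assume that its queries are bounded by a constant. The norm of $W^*$ is also bounded with probability tending to one. Let $\Delta_k$ be the error of the query made after $k$ gradients.

**Step 1: the information in one query.** Put $\tau=N^{-1/4}$, and let $\operatorname{clip}_\tau$ denote spectral clipping at level $\tau$. If $\|\operatorname{clip}_\tau\Delta_N\|^2\ge r$, then $\sum_{j>n}\lambda_j(\Delta_N)^2\ge r-n\tau^2$ for each fixed $n$. So $a_0^2\ge r$ in (14). Theorem 3 therefore gives, for each $C$,

$$
\limsup_N\ \sup\big\{J^{(N)}(\Delta):\|\Delta\|\le C,\ \|\operatorname{clip}_\tau\Delta\|^2\ge r\big\}\le\mathcal J_\beta(r).\tag{24}
$$

Also, $J^{(N)}\le I(\epsilon)$ always. By Theorem 3, $\bar S$ is approximated by spectral maps, so it inherits the second part of (18). Writing $\Omega_\gamma(v)=v/(1+\gamma v)$, we get, uniformly over bounded $\Delta$,

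$$
\frac1B\,\mathbb E\|\Omega_\gamma\bar S\|^2=J^{(N)}(\Delta)\int\Omega_\gamma^2\,d\pi+o(1).\tag{25}
$$

**Step 2: the posterior score.** Let $\mathcal F_k$ be generated by $W^*$, the seed and $G_1,\dots,G_k$. Let $S_j$ be the matrix $S$ of batch $j$, and let $\bar S_j=\mathbb E[S_j\mid\mathcal F_j]$. Later gradients are conditionally independent of batch $j$ given $\mathcal F_j$. So $\bar S_j=\mathbb E[S_j\mid\mathcal F_k]$ for all $k\ge j$. Define the martingale

$$
M_k=(W^*_{ab}/v_{ab})_{a,b}+\frac1N\sum_{j\le k}\bar S_j .
$$

The observed gradients are functions of the seed and the raw samples $(u,x,y)$. Integrate by parts in $W^*$ with these held fixed, and then condition on $\mathcal F_k$. For any bounded matrix-valued $h(W^*,\text{seed},G_1,\dots,G_k)$ that is uniformly Lipschitz in $W^*$, this gives

$$
\frac1d\,\mathbb E\operatorname{div}_{W^*}h=\mathbb E\langle h,M_k\rangle .\tag{26}
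$$

Let $\mathcal I_k=\frac Bd\sum_{j<k}J^{(N)}(\Delta_j)$, and expand $\|\Omega_\gamma M_k\|^2$ into three parts.

- The initial term tends to $\int\Omega_\gamma^2v^{-1}d\pi$.
- The cross terms $\frac2N\sum_j\langle\Omega_\gamma^2M_{j-1},\bar S_j\rangle$ form a martingale. Its variance is $O(N^{-2})$, because $\mathbb E\langle A,S\rangle^2=BI(\epsilon)\|A\|^2/N^2$, $\mathbb E\|M_j\|^2\le C$, and there are $O(N)$ steps.
- The remaining part is $\frac Bd\sum_j\|\Omega_\gamma\bar S_j\|^2/B$. Its summands are uniformly integrable, as one sees by splitting $s$ into a bounded part and a part that is small in $L^2(f)$. The martingale weak law replaces them by their conditional means, which are given by (25).

Thus, uniformly over $k$ up to any fixed time,

$$
\|\Omega_\gamma M_k\|^2=\int\Omega_\gamma^2\,(v^{-1}+\mathcal I_k)\,d\pi+o_{\mathbb P}(1).\tag{27}
$$

**Step 3: from information to error.** Suppose that $\mathcal I_k\le\gamma+o_{\mathbb P}(1)$, so that $\|\Omega_\gamma M_k\|^2\le m(\gamma)+o_{\mathbb P}(1)$. Let $\hat W$ be any estimate based on the first $k$ gradients, and put $E=\operatorname{clip}_\tau(W^*-\hat W)$. We claim that

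$$
\mathbb P(\|E\|^2\le r)\to0\qquad\text{for every }r<m(\gamma).\tag{28}
$$

Choose $r'\in(r,m(\gamma))$ and a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[0,r]$ and to $0$ beyond $r'$. Apply (26) to $h=\chi(\|E\|^2)\,\Omega_\gamma E$.

The map $\operatorname{clip}_\tau$ is the projection onto a convex set. Its Jacobian is therefore almost everywhere symmetric, with eigenvalues in $[0,1]$. When $\|E\|^2\le r'$, at most $r'\sqrt N$ singular values of $W^*-\hat W$ reach $\tau$. The Jacobian is the identity on the block formed by the remaining singular directions, which has dimension $d-o(d)$. The derivative of $\chi$ contributes $O(1)$ to the divergence. Hence $\frac1d\operatorname{div}h=m(\gamma)\chi+o(1)$, and

$$
m(\gamma)\,\mathbb E\chi\le\sqrt{r'}\;\mathbb E\big[\chi\,\|\Omega_\gamma M_k\|\big]+o(1)\le\sqrt{r'm(\gamma)}\;\mathbb E\chi+o(1).
$$

Since $r'<m(\gamma)$, we get $\mathbb E\chi\to0$. This proves (28), uniformly over all smaller $k$ as well.

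**Step 4: closing the inequality.** Let $\bar\gamma(t)$ be the infimum of the numbers $c$ with $\mathbb P(\mathcal I_{\lfloor td/B\rfloor}>c)\to0$. This function is nondecreasing and $I(\epsilon)$-Lipschitz, and $\bar\gamma(0)=0$.

Fix $t'<t$ and $r<m(\bar\gamma(t))$. By (28) and Markov's inequality, all but an $o_{\mathbb P}(1)$ fraction of the queries up to time $t$ satisfy $\|\operatorname{clip}_\tau\Delta_k\|^2\ge r$. Then (24) gives $\bar\gamma(t)-\bar\gamma(t')\le(t-t')\mathcal J_\beta(r)$.

The monotone function $\mathcal J_\beta\circ m$ has countably many jumps, and $\bar\gamma'=0$ almost everywhere on their preimage under $\bar\gamma$. So $\bar\gamma'\le\mathcal J_\beta(m(\bar\gamma))$ almost everywhere, which integrates to $\bar\gamma(t)\le\gamma_t$. Finally, apply (28) to the output and use $\|E\|\le\|\hat W-W^*\|$. ∎

### C.2 The upper bound, Theorem 2(b)

We use two facts about the Schatten 4-norm.

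First, martingale differences $X_k$ satisfy $\mathbb E\max_n\|\sum_{k\le n}X_k\|_4^2\le C\sum_k\mathbb E\|X_k\|_4^2$ (Ball et al., 1994; Pisier, 1975). Since $\|\varphi(G)\|_4\le CN^{1/4}$, over $O(N)$ steps this gives

$$
\max_n\Big\|\frac1N\sum_{k\le n}\big(\varphi(G_k)-\mathbb E[\varphi(G_k)\mid\text{past}]\big)\Big\|_4=O_{\mathbb P}(N^{-1/4}).\tag{29}
$$

Second, for smooth $h$, entrywise multiplication by $h(v_{ab})$, which we denote $h(v)$, is bounded in $\|\cdot\|_4$ uniformly in $N$. To see this, write $h(v)=\int\hat h(\theta)v^{i\theta}d\theta$ on the range of the $v_{ab}$, with $\hat h$ integrable. Entrywise multiplication by $v_{ab}^{i\theta}$ is left and right multiplication by diagonal unitaries.

Choose a grid $0=\gamma^{(0)}<\dots<\gamma^{(L)}<\gamma_t$ with $m(\gamma^{(L)})<R_t^*+\delta$. Put $r_l=m(\gamma^{(l)})$, $\theta_l=\gamma^{(l+1)}-\gamma^{(l)}$ and $\Omega_l=\Omega_{\gamma^{(l)}}$.

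Choose $\xi_l$ and $\varphi_l$ so that, for the residual $\epsilon+\sqrt{r_l}Z+\xi_l$, the ratio $j_l=\mu^2/\nu$ is close to $\mathcal J_\beta(r_l)$. Rescale $\varphi_l$ so that $\mu=\nu=j_l$. Let stage $l$ last for time $\theta_l/j_l$. The total duration is close to a Riemann sum for $\int_0^{\gamma^{(L)}}d\gamma/\mathcal J_\beta(m(\gamma))$. It is therefore less than $t$ if the grid is fine and the choices are accurate enough.

Start from $W_0=0$, and let $\Delta_l=W_l-W^*$. We prove by induction that, for all smooth $h$,

$$
\|\Delta_l\|_4=O_{\mathbb P}(N^{-1/4}),\qquad\langle\Delta_l,h(v)\Delta_l\rangle\to\int h\,\Omega_l\,d\pi\quad\text{in probability}.\tag{30}
$$

This holds for $\Delta_0=-W^*$. Assume it for $l$, and condition on $\Delta_l$. By Lemma 3,

$$
\frac1N\sum_{G\text{ in stage }l}\varphi_l(G)=\theta_l\Delta_l+\Xi+o_{\mathbb P}(1)
$$

in Frobenius norm, where $\Xi$ is the centered sum. By the first part of (18), $\langle\Xi,h(v)\Delta_l\rangle\to0$, and the terms of $\langle\Xi,h(v)\Xi\rangle$ that involve two different batches have total variance $o(1)$. By the law of large numbers and the second part of (18), the other terms sum to $\theta_l\int h\,d\pi+o_{\mathbb P}(1)$.

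Since $1-\theta_l\Omega_{l+1}=\Omega_{l+1}/\Omega_l$, the update (10) gives

$$
\Delta_{l+1}=\Omega_{l+1}(\Omega_l^{-1}\Delta_l-\Xi)+o_{\mathbb P}(1).
$$

The identity $\Omega_{l+1}^2(\Omega_l^{-1}+\theta_l)=\Omega_{l+1}$ proves the limit in (30) for $l+1$. The norm bound follows from Lemma 3 and the two facts above. Taking $h=1$ and $l=L$ completes the proof. ∎

### C.3 Proofs of Theorem 1 and Theorem 2(c)

Let $\Delta_k=W_k-W^*$ in (6). The bound $\|b(\Delta)\|_4\le C\|\Delta\|_4$, together with (29) and Gronwall's inequality, gives $\max_k\|\Delta_k\|_4=O_{\mathbb P}(N^{-1/4})$. Stop the iteration when this norm exceeds $CN^{-1/4}$.

Lemma 3 holds along every sequence in this set for which $\|\Delta\|^2$ converges. Its limits are therefore continuous in $r$, and its errors are uniform. Now

$$
\|\Delta_{k+1}\|^2-\|\Delta_k\|^2=-\frac{2\eta}N\langle\Delta_k,\varphi(G_{k+1})\rangle+\frac{\eta^2}{N^2}\|\varphi(G_{k+1})\|^2 .
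$$

The conditional mean of this increment is $\frac Bd(-2\eta\mu_\varphi\|\Delta_k\|^2+\eta^2\nu_\varphi+o(1))$. Its conditional variance is $o(1/N)$ by (18). So the martingale part vanishes over $O(N)$ steps, the risk paths are tight, and every limit point solves (7). This proves Theorem 1.

For Theorem 2(c), fix $r_1\in(R_t^*,R_t^*+\delta)$ with $r_1<1$. Since $\mathcal J_\beta$ is monotone, there is a continuous function $j$ with $0<j<\mathcal J_\beta$ on $[r_1,1]$ and $\int_{r_1}^1dr/(r^2j(r))<t$.

For each $r$, some choice of $\xi$ and $\varphi$, with $\eta=r\mu/\nu$, makes the right side of (7) smaller than $-r^2j(r)$. By continuity, the same choice works in a neighborhood of $r$. By compactness, finitely many choices cover $[r_1,1]$. Switching between them at the times prescribed by (7) brings the risk to $r_1$ before time $t$. From then on, set $\eta=0$. ∎

## D Proofs of the comparison theorems

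### D.1 Proof of Theorem 4

Write $s_\ell$ for the score of $\ell$. We apply Lemma 1 with $\Delta=0$ and with $\ell$ as the noise. Then (16) gives $J_\beta(\ell)\le I(\ell)$. Convolution decreases Fisher information, which proves the last inequality in (11).

**The first inequality.** Let $\ell=\epsilon+\sqrt rZ$ and $V=\sigma^2+r$. Let $\zeta\to\infty$ along the imaginary axis. There $\omega$ is imaginary, $\omega/\zeta\to1$ and $|\zeta/(\omega-\ell)|\le1$. Multiplying (2) and (3) by $\zeta^2$ and using symmetry gives

$$
\int\frac{\zeta^2\lambda^2}{\zeta^2-\lambda^2}\,d\rho_\ell\to\beta V,\qquad\int\frac{\zeta^2\lambda\varphi_\ell}{\zeta^2-\lambda^2}\,d\rho_\ell\to\beta .
$$

So $\varphi_\ell\ne0$, which settles the case $V=\infty$.

If $V<\infty$, then $\int\lambda^2d\rho_\ell=\beta V$ and $\int\lambda\varphi_\ell\,d\rho_\ell=\beta$. By Cauchy–Schwarz, $J_\beta(\ell)\ge1/V$, with equality only if $\varphi_\ell=\lambda/V$. In that case (2) and (16) give

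$$
\mathbb E\frac{s_\ell(\ell)-\ell/V}{\omega-\ell}=0
$$

on an open set of $\omega$, and hence on the whole upper half-plane. Stieltjes inversion gives $s_\ell(\ell)=\ell/V$. So $\ell$ is Gaussian, and therefore so is $\epsilon$. Conversely, for Gaussian noise the two ends of (11) agree.

**Small batches.** As $\beta\to0$, the bound $\rho_\ell(\{0\})\ge1-\beta$ gives $\omega\to\zeta$ locally uniformly. Let $h\in\mathcal H$ be real and odd. By (3), $\mu_h(\ell)\to\mathbb Eh'(\ell)=\mathbb E[s_\ell h]$. By (2),

$$
\frac1\beta\int\frac{\lambda}{\zeta-\lambda}\,d\rho_\ell\to\mathbb E\frac{\ell}{\zeta-\ell}
$$

locally uniformly, and so its $\zeta$-derivatives converge too. Expanding $h^2/\lambda$ in partial fractions gives $\nu_h(\ell)\to\mathbb Eh(\ell)^2$. Hence $\liminf J_\beta(\ell)\ge\mathbb E[2s_\ell h-h^2]$. The supremum of the right side over $h$ is $I(\ell)$.

**Large batches.** Let $\beta\to\infty$ along a sequence, and let $\ell=\epsilon+\sqrt rZ+\xi$, where $\xi\in\mathcal Z$ may depend on $\beta$. We must show that $\limsup J_\beta(\ell)\le1/(\sigma^2+r)$. We pass to subsequences freely.

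The variable $\xi$ is conditionally Gaussian with variance $V_\xi=a_0^2+\sum_{j\ge1} a_j^2Z_j^2$, and $\mathbb Ee^{-V_\xi}\le(1+2\mathbb EV_\xi)^{-1/2}$. If $\mathbb EV_\xi\to\infty$, convexity of Fisher information gives $J_\beta(\ell)\le\mathbb E\min(I(\epsilon),1/V_\xi)\to0$. So we may assume that $\xi$ has bounded variance and converges in law.

Multiply (2) by $\omega$ and take imaginary parts to get $\beta\,\mathbb E[\ell^2/|\omega-\ell|^2]<1$. Hence $(|\omega|+M)^2\ge\beta\,\mathbb E[\ell^2;|\ell|\le M]$ for every $M$. It follows that

$$
\limsup\ \beta\sup_\zeta|g(\zeta)|^2\le\frac1{\sigma^2+r}.\tag{31}
$$

In particular, $\rho_\ell$ eventually has a bounded density proportional to $-\operatorname{Im}g$, and $g^3$ lies in the Hardy space $H^1$. Therefore $\int\operatorname{Im}g^3\,d\lambda=0$, which is equivalent to $4\int(\operatorname{Re}g)^2d\rho_\ell=\int|g|^2d\rho_\ell$.

Let $\psi=s_\ell\mathbf 1_{[-\Lambda,\Lambda]}$. Inverting (16) and using that $\psi$ is odd gives, uniformly in $\lambda$,

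$$
\varphi^\psi=\beta\,\mathbb E\frac{\psi(\ell)}{|1-\ell g|^2}=2\beta\operatorname{Re}g\;\mathbb E\frac{\ell\psi(\ell)}{|1-\ell^2g^2|^2}=2\beta\operatorname{Re}g\,\big(\mathbb E[\ell\psi(\ell)]+o(1)\big).
$$

Applying the bound in (16) to $s_\ell-\psi$, we obtain

$$
\sqrt{J_\beta(\ell)}\le\big(|\mathbb E[\ell\psi(\ell)]|+o(1)\big)\sqrt\beta\,\sup|g|+\mathbb E\big[s_\ell(\ell)^2;|\ell|>\Lambda\big]^{1/2}.
$$

The last term is uniformly small for large $\Lambda$, because $s_\ell(\ell)=\mathbb E[s(\epsilon)\mid\ell]$ and the laws of $\ell$ are tight. If $\sigma=\infty$, the first term vanishes by (31). If $\sigma<\infty$, then $\mathbb E[\ell\psi(\ell)]\to\mathbb E[\ell s_\ell(\ell)]=1$ uniformly as $\Lambda\to\infty$, and (31) again gives the claim. ∎

### D.2 Proof of Theorem 5

As before, we may assume that the queries are bounded. Let $\Pi$ be the projection onto the span of the first $k$ gradients. Put $E=(1-\Pi)W^*$ and $r_k=\|E\|^2$. Any output after $k$ steps has risk at least $r_k$. The error $\Delta$ of the next query satisfies $\langle E,\Delta\rangle=-r_k$ and $\|\Delta\|^2\ge r_k$. With $G$ the next gradient,

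$$
r_k-r_{k+1}=\frac{\langle E,G\rangle^2}{\|(1-\Pi)G\|^2}.
$$

Condition on the past and on the noise values of the new batch, and put $\mathsf T=\sum_i\epsilon_i^2$. The summands of $G$ are then independent. The $i$-th has mean $\Delta/N$ and a covariance operator of norm at most $C(1+\epsilon_i^2)/N^2$. Since $k=O(N)$, we have the following estimates in $L^1$.

- $\langle E,G\rangle=-(B/N)r_k+O(\sqrt{\mathsf T+B}/N)$.
- Both $\|\Pi G\|^2$ and the sum of the cross terms in $\|G\|^2$ are $O((\mathsf T+B)/N)$.
- The diagonal terms of $\|G\|^2$ sum to $\sum_i\ell_i^2\|u_i\|^2\|x_i\|^2/N^2=\mathsf T+B\|\Delta\|^2+O((\mathsf T+B)/\sqrt N)$.

The errors are Gaussian polynomials of degree at most $8$. By hypercontractivity, they exceed $N^{1/4}$ times these bounds with probability $O(N^{-2})$. Also, for any fixed $0<\sigma_0<\sigma$, we have $\mathsf T\ge B\sigma_0^2$ outside an event of exponentially small probability. A union bound over the $O(N)$ steps gives, with probability tending to one,

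$$
r_k-r_{k+1}\le\frac Bd\Big(\frac{r_k^2}{\sigma_0^2+r_k}+o(1)\Big)\quad\text{for all }k.
$$

Since $r_0\to1$, comparison with the corresponding ODE and the limit $\sigma_0\uparrow\sigma$ prove the lower bound.

For the last claim, let $\sigma<\infty$ and $W_{k+1}=W_k-\eta G_{k+1}/N$. A direct computation gives

$$
\mathbb E[\mathcal R(W_{k+1})\mid\Delta_k]=\mathcal R(W_k)+\frac Bd\Big(\big(-2\eta+\eta^2+O(N^{-1})\big)\mathcal R(W_k)+\eta^2\sigma^2\Big).
$$

Take $\eta=R_t^{\rm sgd}/(\sigma^2+R_t^{\rm sgd})$ at $t=kB/d$. The expected risk then converges to the solution of (12), and the iterates are bounded in probability by the maximal inequality. Together with the lower bound, this gives convergence of the risk in probability. ∎
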